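# Learned Bloom Filters with Drifting Scores: Exact Space and the Value of a Shared Array

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned Bloom filters assume that a key receives the same score when it is queried as when it was inserted. We drop this assumption and determine the optimal number of bits per key, for any joint law of the two score groups and any false positive and false negative rates. The optimum always has the nested form of the adaptive learned Bloom filter (Ada-BF). The result separates the two versions of Ada-BF, which have been regarded as interchangeable: without false negatives, disjoint filters need up to $e$ times the space of a shared one, and the constant $e$ is exact. We also find a sharp threshold on the error rates beyond which an informative but noisy classifier saves nothing.

## 1 Introduction

A Bloom filter stores a set $S$ of $n$ keys so that every key is accepted and a non-key is accepted with probability at most $\epsilon$ (Bloom, 1970). In a large universe this task takes $\log_2(1/\epsilon)$ bits per key (Carter et al., 1978), and a Bloom filter uses $\log_2 e$ times as many. Pagh and Rodler (2001) studied filters that may also have false negatives, and Guo and Li (2026) determined their exact space.

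Kraska et al. (2018) saved space by consulting a classifier, and Mitzenmacher (2018) improved their design with an initial filter. Dai and Shrivastava (2019) divided the scores into many groups and proposed two structures. Ada-BF keeps one array and varies the number of hash functions with the group. Disjoint Ada-BF gives each group its own array. Vaidya et al. (2021) optimized the disjoint design and showed that its saving is governed by the KL divergence between the key and non-key score distributions. Bercea et al. (2022) proved a lower bound for arbitrary filters with known key and query distributions, with a loss of $O(1)$ bits per key.

**Dependence on a Repeatable Score:** These learned designs score a key twice, at insertion and at query, and need the two scores to agree. They may not. A URL keeps its name while its traffic features change. A client may run a quantized or newer model. The party that builds the filter may have no classifier at all. Earlier work considers changes in the workload (Mitzenmacher, 2018; Sabale et al., 2026) or perturbations of the element itself (Goswami et al., 2017). To our knowledge, the space needed when the element stays fixed and its score moves has not been determined.

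**Motivation:** With a repeatable score, shared and disjoint arrays are two ways to realize the same false positive rates, and Vaidya et al. (2021) treat them as such. They behave differently once a score moves. In disjoint Ada-BF, a key that changes group is looked up in the wrong array. In Ada-BF, a key whose score rises is tested on a subset of the bits it set, so it is still found. We ask how much this tolerance is worth, and whether any other data structure handles moving scores better.

**Our Contributions:**

1. We determine the optimal space among all filters, as the value of a convex program with one variable per query group (Theorem 1). It is attained by a nested filter with linear construction time. The formula of Guo and Li for two-sided filters and the KL formula of Vaidya et al. are special cases.
2. An ordinary Ada-BF array, with separate hash counts for insertion and query, is optimal up to the usual factor $\log_2 e$ and a lower-order term (Theorem 2).
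3. We characterize exactly when the classifier saves nothing. If every score change has positive probability, this happens for all sufficiently small $\epsilon$, even when a constant false negative rate is allowed (Theorem 3).
4. Without false negatives, disjoint filters lose a factor of at most $e$. This is tight even for the geometric score groups of Dai and Shrivastava (Theorem 4).

Our problem is a sparse analogue of lossy coding with side information (Wyner and Ziv, 1976; Cover and Chiang, 2002). The formulas there involve an optimization over an auxiliary random variable, whose form we are able to identify here. We borrow three tools: the Lovász extension (Lovász, 1983), the search for one hash seed per bucket (Belazzougui et al., 2009), and the analysis of randomized online bidding (Chrobak et al., 2008), which is the source of the constant $e$.

**Notations:** We write $\log$ for $\log_2$ and $[g]$ for $\{1,\dots,g\}$. Entropy and KL divergence are in bits. For a distribution $p$ and a set $A$, $p(A)=\sum_{j\in A}p_j$. The universe has $u$ elements. Hash functions are fully random, take unit time, and are not charged for space. The classifier is not charged either.

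## 2 Review: Ada-BF and Disjoint Ada-BF

**Ada-BF:** Thresholds divide the scores into $g$ groups, numbered from low to high. Group $j$ holds $n_j$ keys and receives a fraction $p_j$ of the non-key queries. There is one bit array and one sequence of hash functions. An element of group $j$ is inserted or tested with the first $K_j$ of them. If a fraction $\alpha$ of the bits is set, the false positive rate is $\sum_j p_j\alpha^{K_j}$. Dai and Shrivastava analyze the case where $p_j/p_{j+1}=c>1$ and $n_j$ increases with $j$.

**Disjoint Ada-BF:** Each group has a separate filter. When scores are repeatable, this design is asymptotically at least as good as Ada-BF. Indeed, cutting the shared array into pieces proportional to $n_jK_j$ leaves $\alpha$ unchanged.

## 3 A Generalization: Filters with Drifting Scores

There are $h$ *insertion groups* and $g$ *query groups*. An instance consists of three known objects:

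- the fraction $q_a>0$ of keys in insertion group $a\in[h]$;
- the probability $T_a(j)$ that such a key is in query group $j\in[g]$ when queried;
- the probability $p_j>0$ that a non-key query is in group $j$.

Let $N_a=\{j:T_a(j)>0\}$. A repeatable score means that $T$ is the identity. A classifier available only at query time means that $h=1$. We take $q$ rational and consider only those $n$ for which every $nq_a$ is an integer.

A *filter* with $R$ bits has a builder and a query procedure, which share a random string. The builder sees the keys $x\in S$ with their insertion groups $a(x)$, and writes $R$ bits. The query procedure sees these bits and a pair $(x,j)$. Both are otherwise arbitrary, and they have no other access to the classifier. For every key set with $nq_a$ keys in each group $a$, we require

$$\sum_j p_j\Pr[(x,j)\text{ accepted}]\le\epsilon\quad\text{for all }x\notin S,$$

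$$\frac1n\sum_{x\in S}\sum_j T_{a(x)}(j)\Pr[(x,j)\text{ rejected}]\le\eta .$$

Throughout, $\epsilon>0$, $\eta\ge0$ and $\epsilon+\eta<1$. When $\eta=0$, a key of group $a$ must be accepted in every group of $N_a$, so only the sets $N_a$ matter. Let $R^*(n,u)$ be the smallest possible $R$.

### 3.1 Reducing the Hyper-Parameters

A filter assigns to each element the set of query groups in which it would be accepted. Any of the $2^g$ sets could occur. Call a filter *nested* if it assigns each element a number $V(x)$ and accepts $(x,j)$ exactly when $V(x)<f_j$, for fixed thresholds $f_j$. Ada-BF is nested: it counts how many initial hash functions of $x$ land on set bits, and compares this count with $K_j$.

For $f\in[0,1]^g$, $t\in[0,1)$ and $\Lambda\ge1$, define

$$A_t(f)=\{j:f_j>t\},\qquad Z_a(f,\Lambda)=\int_0^1\Lambda^{T_a(A_t(f))}\,dt .$$

The following standard property of the Lovász extension is what makes nested filters optimal. It replaces any random acceptance set by a nested one, and the same replacement works for all insertion groups at once.

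**Lemma 1:** *If $A\subseteq[g]$ is random with $\Pr[j\in A]=f_j$ for all $j$, then $\mathbb E\,\Lambda^{T_a(A)}\le Z_a(f,\Lambda)$ for every $a$. Moreover, $Z_a$ is concave and continuous in $f$.*

Let $F=\{f\in[0,1]^g:\sum_jp_jf_j\le\epsilon\}$, and set

$$L(f,\Lambda)=(1-\eta)\log\Lambda-\sum_a q_a\log Z_a(f,\Lambda),\qquad I(f)=\sup_{\Lambda\ge1}L(f,\Lambda),$$

$$\rho=\min_{f\in F}I(f).\tag{1}$$

By Lemma 1, $I$ is convex and lower semicontinuous, so the minimum exists. The constant vector $f_j=\epsilon$ ignores the classifier and gives

$$\rho\le\rho_0:=(1-\eta)\log\frac{1-\eta}{\epsilon}+\eta\log\frac{\eta}{1-\epsilon}.$$

Here $\rho_0$ is the optimal space without a classifier (Guo and Li, 2026).

The number of distinct thresholds needed is limited by what the builder knows, however fine the query score is.

**Proposition 1:** *Some minimizer of (1) takes at most $h+1$ distinct values in $(0,1)$.*

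### 3.2 Analysis of Nested Filters

**Theorem 1:** *Fix $p,q,T,\epsilon,\eta$. If $n\to\infty$ and $u/n\to\infty$, then*

$$R^*(n,u)/n\to\rho .$$

*For every fixed $\delta>0$, a nested filter achieves $\rho+\delta$ bits per key for large $n$, with expected $O(n)$ construction time and expected $O(1)$ query time.*

The constant in the construction time grows rapidly as $\delta\to0$.

Without false negatives the formula simplifies. Let $\mathcal Q$ be the set of distributions on $[g]$ obtained by spreading each mass $q_a$ over $N_a$ in any way.

**Corollary 1:** *If $\eta=0$, then*

$$\rho=\min_{f\in F}\sum_a q_a\max_{j\in N_a}\log\frac1{f_j}.\tag{2}$$

*If also $\epsilon\le\min_jp_j$, then $\rho=\log(1/\epsilon)-\min_{r\in\mathcal Q}\mathrm{KL}(r\|p)$.*

Thus the saving $\mathrm{KL}(q\|p)$ of Vaidya et al. is replaced by the divergence of a least favorable distribution, as in robust testing (Huber and Strassen, 1973). There is no further charge for not knowing where each individual key will move.

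We now return to the bit array. In a *two-count Ada-BF*, a query in group $j$ tests the first $K_j$ hash functions, where $K_j=\infty$ means immediate rejection. A key sets the bits of its first $D$ hash functions, where $D$ is drawn from a distribution depending on its insertion group. Keys can be inserted one at a time.

**Theorem 2:** *For large $n$, a two-count Ada-BF with $\lceil nk\log e\rceil$ bits meets both error requirements, where*

$$k=\rho+1\ \text{ if }\eta=0,\qquad k=\rho+\log(\rho+1)+4\ \text{ if }\eta>0 .$$

*When $\eta=0$, a key of group $a$ simply uses $D=\max_{j\in N_a}K_j$.*

### 3.3 When the Classifier Saves Nothing

Suppose that every score change is possible, however unlikely. If $\eta=0$, formula (2) gives $\rho=\rho_0$. One might expect a positive false negative rate to restore some saving, since the filter could then disregard rare changes. For small $\epsilon$ it does not.

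**Theorem 3:** *Let $\eta>0$ and $\Lambda_0=\frac{(1-\eta)(1-\epsilon)}{\eta\epsilon}$. Then $\rho=\rho_0$ if and only if*

$$\sum_a q_a\,\frac{\Lambda_0^{T_a(A)}-1}{\Lambda_0-1}\le p(A)\qquad\text{for all }A\subseteq[g].\tag{3}$$

*Hence there is a $\Lambda_c\in[1,\infty]$, depending only on $(p,q,T)$, such that $\rho=\rho_0$ exactly when $\Lambda_0\ge\Lambda_c$. If $T_a(j)\ge\gamma>0$ for all $a$ and $j$, then $\Lambda_c\le(\min_jp_j)^{-1/\gamma}$.*

For a repeatable score, (3) says that $q=p$, so every informative classifier helps. Under noise of full support, the saving per key is exactly zero beyond a finite threshold.

## 4 Disjoint Ada-BF with Drifting Scores

In this section $\eta=0$. A *disjoint design* partitions the query groups into regions $C_1,C_2,\dots$, which need not be intervals. Region $C_i$ has its own filter with false positive rate $\phi_i$, where $\sum_ip(C_i)\phi_i\le\epsilon$. A key of group $a$ must be stored in every region that meets $N_a$. This class includes disjoint Ada-BF and the partitioned filter of Vaidya et al.

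With space-optimal filters in all regions, the best disjoint design uses

$$\rho_{\rm dis}=\min_{C,\phi}\ \sum_a q_a\sum_{i:\,C_i\cap N_a\ne\emptyset}\log\frac1{\phi_i}\tag{4}$$

bits per key. With Bloom filters in the regions, the cost is at least $\rho_{\rm dis}\log e$. Formula (4) has a sum where (2) has a maximum. Coarse regions keep this sum short, but they use the score less precisely.

**Theorem 4:** *For every instance, $\rho\le\rho_{\rm dis}\le e\rho$.*

*For every $c>1$ there are instances with $h=g$, $p_j/p_{j+1}=c$, $q_j$ increasing and $N_a=\{a,\dots,g\}$, and there are rates $\epsilon=\epsilon(g)$, such that $\rho\to\infty$ and $\rho_{\rm dis}/\rho\to e$ as $g\to\infty$. The ratio still tends to $e$ if the disjoint design may also use an initial filter holding all keys.*

In these instances scores can only rise, and Ada-BF tolerates the drift with no extra space. By Theorem 2, its plain bit array is asymptotically smaller than disjoint Bloom filters by a factor $e$. It is smaller than disjoint *space-optimal* filters by a factor $e\ln2\approx1.88$.

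## 5 Examples

### 5.1 A Classifier Available Only at Query Time

Let $h=1$ and $g=2$. Suppose the classifier puts $2/3$ of the keys and $1/3$ of the non-keys in the high group. Alone, it achieves $\epsilon=\eta=1/3$ with no memory.

Only the high group can violate (3). With $y=\Lambda_0^{1/3}$, its condition reads $3(y^2-1)\le y^3-1$, that is, $y\ge1+\sqrt3$. Hence $\Lambda_c=10+6\sqrt3\approx20.4$, and the classifier saves nothing when $\epsilon=\eta\le0.18$. If the builder could see the same scores, the saving would be positive at all error rates.

### 5.2 Bounded Drift on Geometric Groups

Let $\eta=0$, $h=g$, $\epsilon\le\min_jp_j$ and $N_a=\{j:|j-a|\le d\}$, where $1\le d\le g-3$. Suppose $q_j$ increases and $p_j/p_{j+1}=c\ge d+1$.

Define $r\in\mathcal Q$ by moving $q_a$ to group $\max(1,a-d)$ for $a<g$, and spreading $q_g$ over $N_g$ in proportion to $p$. The assumptions make $f_j=\epsilon r_j/p_j$ nondecreasing, and it is constant on $N_g$. Its value in (2) is therefore $\log(1/\epsilon)-\mathrm{KL}(r\|p)$. By Corollary 1 this is at most $\rho$, so $f$ is optimal. The optimal filter thus inserts each key as though its score were $d$ groups lower.

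## 6 Conclusion

We determined the space of a learned filter whose insertion and query scores differ. The nested structure of Ada-BF is optimal for every law of drift, and without false negatives, splitting it into disjoint filters costs a factor of up to $e$. The results are asymptotic and assume that $p$, $q$ and $T$ are known. We leave open whether the term $\log(\rho+1)$ in Theorem 2 is necessary for a two-count Ada-BF.

## Appendix: Proofs of the Statements

**Proof of Lemma 1:** Number the query groups in any order, and put $\Delta_j=\Lambda^{T_a([j-1])}(\Lambda^{T_a(j)}-1)$. For every set $A$, telescoping gives

$$\Lambda^{T_a(A)}=1+\sum_{j\in A}\Lambda^{T_a(A\cap[j-1])}\big(\Lambda^{T_a(j)}-1\big)\le1+\sum_{j\in A}\Delta_j,$$

with equality if $A$ is an initial segment. Hence $\mathbb E\,\Lambda^{T_a(A)}\le1+\sum_j\Delta_jf_j$ for every random set with marginals $f$.

One such set is $A_t(f)$ with $t$ uniform. In an order that makes $f$ nonincreasing, it is always an initial segment, so equality holds for it. Thus $Z_a(f,\Lambda)$ is the minimum over all orders of the affine functions $1+\sum_j\Delta_jf_j$. Both claims follow. $\square$

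The constructions use the following dual description of $I(f)$. Let $B_0\subset\dots\subset B_v$ be the distinct sets among the $A_t(f)$, so that $v\le g$. Let $P_i>0$ be the length of $\{t:A_t(f)=B_i\}$.

**Lemma 2:** *If $I(f)<\infty$, there are weights $w_{ai}\ge0$ such that:*

1. *$Q_a(i)=P_iw_{ai}$ is a probability distribution for each $a$;*
2. *$\sum_aq_a\mu_a\ge1-\eta$, where $\mu_a=\sum_iQ_a(i)T_a(B_i)$;*
3. *$\sum_aq_a\kappa_a\le I(f)$, where $\kappa_a=\mathrm{KL}(Q_a\|P)$;*
4. *for some constants $\beta,c_1,\dots,c_h$, we have $\log w_{ai}=\beta T_a(B_i)+c_a$ whenever $w_{ai}>0$.*

**Proof of Lemma 2:** Consider $w_{ai}=\Lambda^{T_a(B_i)}/Z_a(f,\Lambda)$, which satisfies properties 1 and 4. Write $\mu(\Lambda)=\sum_aq_a\mu_a$. Direct calculation gives

$$\sum_aq_a\kappa_a=L(f,\Lambda)-\big(1-\eta-\mu(\Lambda)\big)\log\Lambda,\qquad\frac{\partial L}{\partial\log\Lambda}=1-\eta-\mu(\Lambda).$$

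If $\mu(1)\ge1-\eta$, take $\Lambda=1$. If $\mu(\Lambda)=1-\eta$ for some $\Lambda$, take that value.

Otherwise, by continuity, $\mu(\Lambda)<1-\eta$ for all $\Lambda$, so property 3 holds for all $\Lambda$. As $\Lambda\to\infty$ the weights converge. For each $a$, the limit is constant on the indices maximizing $T_a(B_i)$ and zero elsewhere. It satisfies properties 1 and 3, and property 4 with $\beta=0$. Since $L(f,\cdot)$ is bounded above, its derivative cannot have a positive limit. This gives property 2. $\square$

**Proof of Proposition 1:** Apply Lemma 2 to a minimizer $f$, and keep the sets $B_i$ and weights $w_{ai}$ fixed. Consider the vectors $P'\ge0$ satisfying the $h+2$ equations

$$\sum_iP'_i=1,\qquad\sum_iP'_iw_{ai}=1\ \ (a\in[h]),\qquad\sum_{a,i}q_aP'_iw_{ai}T_a(B_i)=\sum_aq_a\mu_a .$$

They form a polytope containing $P$. Choose a vertex $P'$ minimizing $\sum_iP'_i\,p(B_i)$. It has at most $h+2$ nonzero coordinates.

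Put $f'_j=\sum_{i:j\in B_i}P'_i$. Then $f'\in F$. Because the $B_i$ are nested, $A_t(f')$ has law $P'$ for uniform $t$, and $f'$ takes at most $h+1$ values in $(0,1)$.

By property 4, the sum $\sum_{a,i}q_aP'_iw_{ai}\log w_{ai}$ is constant on the polytope, so it is at most $\rho$. Jensen's inequality gives

$$\log Z_a(f',\Lambda)\ge\sum_iP'_iw_{ai}\big(T_a(B_i)\log\Lambda-\log w_{ai}\big).$$

Averaging over $a$ and using property 2 yields $L(f',\Lambda)\le\rho$ for all $\Lambda\ge1$. $\square$

**Proof of Theorem 1:**

*Lower bound.* Take any filter with $R$ bits and random string $\omega$, and fix $\Lambda\ge1$. Fix groups $a_1,\dots,a_n$ with frequencies $q$. Let $(x_1,\dots,x_n)$ be a uniformly random tuple of distinct elements, independent of $\omega$. Insert $x_i$ with group $a_i$, and let $M$ be the resulting memory state.

For any state $m$, let $A_{m,\omega}(x)$ be the set of $j$ for which $(x,j)$ is accepted. Let $f_j(m,\omega)$ be the fraction of elements $x$ with $j\in A_{m,\omega}(x)$. Define

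$$Y_m=\prod_{i=1}^n\frac{\Lambda^{T_{a_i}(A_{m,\omega}(x_i))}}{Z_{a_i}(f(m,\omega),\Lambda)} .$$

For fixed $m$ and $\omega$, Lemma 1 shows that each factor has mean at most 1 when $x_i$ is uniform on the universe. Each tuple has probability at most $(u-n)^{-n}$, so $\mathbb EY_m\le(u/(u-n))^n$. Since $Y_M\le\sum_mY_m$, Jensen's inequality gives

$$\mathbb E\log Y_M\le R+n\log\frac u{u-n}.$$

Let $\bar f=\mathbb Ef(M,\omega)$. The false negative requirement gives $\mathbb E\sum_iT_{a_i}(A_{M,\omega}(x_i))\ge n(1-\eta)$. By Lemma 1, $\log Z_a$ is concave in $f$. Hence $\mathbb E\log Y_M\ge nL(\bar f,\Lambda)$, and

$$\frac Rn\ge L(\bar f,\Lambda)-\log\frac u{u-n}.$$

The vector $\bar f$ does not depend on $\Lambda$, and the false positive requirement gives $\sum_jp_j\bar f_j\le\epsilon+n/u$. Take a subsequence along which $R/n$ tends to its lower limit and $\bar f$ tends to some $f$. Then $f\in F$. By continuity, $\liminf R/n\ge L(f,\Lambda)$ for every $\Lambda$, so $\liminf R/n\ge\rho$.

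*Upper bound.* Let $f^*$ minimize (1), fix $\theta\in(0,1)$, and put $f=\theta f^*$. Since $Z_a(f,\Lambda)=\theta Z_a(f^*,\Lambda)+1-\theta$, we have

$$I(f)\le\rho':=\rho+\log(1/\theta).$$

Apply Lemma 2 to $f$. For each seed $m=1,2,\dots$ and each element $x$, let $V_m(x)$ be an independent uniform hash value in $[0,1)$.

Consider a set of $s$ keys, $s_a$ of them in group $a$. Call $m$ *good* for this set if

$$\sum_xT_{a(x)}\big(A_{V_m(x)}(f)\big)\ge\sum_as_a\mu_a .$$

We claim that a seed is good with probability

$$\pi\ge2^{-\sum_as_a\kappa_a}(s+2)^{-C},\tag{5}$$

where $C$ does not depend on the set.

For each $a$ with $s_a\ge1$, round the numbers $s_aQ_a(i)$ down, except at the largest index in the support of $Q_a$, which takes the remainder. Call the resulting counts $s_aQ'_a(i)$. Each count changes by at most $g$. Mass moves only to a larger set $B_i$, so a seed that realizes these counts for all $a$ is good. Also,

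$$s_a\mathrm{KL}(Q'_a\|P)=s_a\mathrm{KL}(Q'_a\|Q_a)+s_a\sum_iQ'_a(i)\log w_{ai}\le s_a\kappa_a+O(1),$$

where we used $\mathrm{KL}(Q'_a\|Q_a)\le\chi^2(Q'_a\|Q_a)\log e=O(s_a^{-2})$. The probability that $s_a$ independent samples from $P$ have empirical distribution $Q'_a$ is at least $(s_a+1)^{-(g+1)}2^{-s_a\mathrm{KL}(Q'_a\|P)}$ (Cover and Thomas, 2006, Theorem 11.1.4). Multiplying over $a$ proves (5).

Now hash the universe into $N=\lceil n/b\rceil$ buckets, where $b$ is a large constant. For each bucket $z$, find the first seed $m_z$ that is good for its keys. A query $(x,j)$ with $x$ in bucket $z$ is accepted exactly when $V_{m_z}(x)<f_j$.

Given the bucket assignment, the $m_z$ are independent geometric variables. By (5) and concavity of the logarithm,

$$\mathbb E\prod_zm_z\le2^{n\rho'}(b+2)^{CN}.$$

By Markov's inequality, with probability at least $1-(1-\theta)\epsilon$,

$$\sum_z\log m_z\le n\rho'+CN\log(b+2)+\log\frac1{(1-\theta)\epsilon}.\tag{6}$$

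If (6) fails, set a flag that makes the filter accept everything. Otherwise concatenate the seeds in binary and store their offsets in Elias–Fano form. This form stores $N$ increasing integers bounded by $W\ge N$ in $N\log(W/N)+O(N)$ bits, with constant access time (Grossi and Vitter, 2005). The total space is $n\rho'+O(n\log(b+2)/b)+O(1)$. This is at most $n(\rho+\delta)$ once we choose $\theta$ near 1, then $b$ large, then $n$ large.

Summing the definition of a good seed over the buckets and using property 2 gives the false negative requirement. For a non-key $x$, the values $V_m(x)$ are independent of the stored state. Its false positive rate is therefore at most $\theta\epsilon+(1-\theta)\epsilon=\epsilon$.

By (5), a bucket with $s$ keys takes expected time $2^{O(s+1)}$, and its seed has expected length $O(s+1)$. Bucket sizes are binomial with mean at most $b$, so their exponential moments are bounded. The time bounds follow. $\square$

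**Proof of Corollary 1:** For $\eta=0$,

$$L(f,\Lambda)=-\sum_aq_a\log\int_0^1\Lambda^{T_a(A_t(f))-1}dt .$$

As $\Lambda\to\infty$, the integral decreases to the length of $\{t:N_a\subseteq A_t(f)\}$, which is $\min_{j\in N_a}f_j$. This proves (2).

The objective in (2) equals $\max_{r\in\mathcal Q}\sum_jr_j\log(1/f_j)$. Mixing $f$ with a small multiple of the constant vector $\epsilon$ shows that we may take the infimum over strictly positive $f\in F$. There the sum is continuous, convex in $f$ and linear in $r$. Since $\mathcal Q$ is compact and convex, the minimax theorem (Sion, 1958) lets us exchange the infimum and the maximum.

For fixed $r$, Jensen's inequality gives $\sum_{j:r_j>0}r_j\log\frac{p_jf_j}{\epsilon r_j}\le0$. Equivalently,

$$\sum_jr_j\log(1/f_j)\ge\log(1/\epsilon)-\mathrm{KL}(r\|p).$$

Equality holds at $f_j=\epsilon r_j/p_j$, which lies in $F$ when $\epsilon\le\min_jp_j$. $\square$

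**Proof of Theorem 2:** Let $f$ minimize (1), and put $K_j=\lceil\log(1/f_j)\rceil$. We first choose insertion counts that meet the false negative requirement and have mean $\bar D<k$ over the keys.

For $\eta=0$, take $D=\max_{j\in N_a}K_j$. No false negatives occur, and (2) gives $\bar D<\rho+1$.

For $\eta>0$, apply Lemma 2. A key of group $a$ draws $V\in(0,1)$ with density $w_{ai}$ on $\{t:A_t(f)=B_i\}$, and uses $D=\lceil\log(1/V)\rceil$. If $j\in A_V(f)$, then $K_j\le D$, so the key is accepted in group $j$. Property 2 gives the false negative requirement.

Now let $D$ be the count of a random key. Its mean is finite because the densities are bounded. A uniform $V$ would give $\Pr[D=d]=2^{-d}$ for $d\ge1$. Property 3, convexity of divergence and data processing therefore give

$$\rho\ge\sum_d\Pr[D=d]\log\frac{\Pr[D=d]}{2^{-d}}=\bar D-H(D)\ge\bar D-\log(e\bar D).$$

The last step holds because the geometric law maximizes entropy on the positive integers for a given mean. The function $x-\log(ex)$ increases for $x\ge2$. Since $k\le4(\rho+1)$, its value at $k$ is at least $\rho+2-\log e>\rho$. Hence $\bar D<k$.

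In either case, choose $k'\in(\bar D,k)$. With probability $1-o(1)$, at most $nk'$ hash values are inserted. By the bounded differences inequality, the fraction of set bits is then at most $1-2^{-k'/k}+o(1)$ with probability $1-o(1)$. For large $n$, this is below a constant $\alpha<1/2$.

If $1\le K_j<\infty$, a non-key in group $j$ is accepted with probability at most $\alpha^{K_j}+o(1)\le2^{-K_j}\le f_j$ for large $n$. If $K_j$ is $0$ or $\infty$, the probability equals $f_j$. The false positive rate is thus at most $\epsilon$. $\square$

**Proof of Theorem 3:** Let $f^0$ be the constant vector $\epsilon$. Then $Z_a(f^0,\Lambda)=1-\epsilon+\epsilon\Lambda$. So $L(f^0,\Lambda)$ is strictly concave in $\log\Lambda$, with maximum $\rho_0$ at $\Lambda_0>1$.

Suppose (3) holds, and let $f\in F$. Apply (3) to $A_t(f)$ and integrate over $t$:

$$\sum_aq_aZ_a(f,\Lambda_0)\le1+(\Lambda_0-1)\sum_jp_jf_j\le1-\epsilon+\epsilon\Lambda_0 .$$

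Jensen's inequality gives $L(f,\Lambda_0)\ge\rho_0$. Hence $\rho=\rho_0$.

Suppose instead that a set $A$ violates (3). Put $f^\delta_j=\epsilon+\delta(\mathbf 1[j\in A]-p(A))$, which lies in $F$ for small $\delta\ge0$. Then

$$Z_a(f^\delta,\Lambda)=1-\epsilon+\epsilon\Lambda+\delta\big[\Lambda^{T_a(A)}-1-p(A)(\Lambda-1)\big].$$

Thus $\partial L(f^\delta,\Lambda)/\partial\delta<0$ at $(\delta,\Lambda)=(0,\Lambda_0)$. By continuity, there are $\sigma>0$ and $1<\Lambda_-<\Lambda_0<\Lambda_+$ such that $L(f^\delta,\Lambda)\le\rho_0-\sigma\delta$ on $[\Lambda_-,\Lambda_+]$ for all small $\delta$.

For small $\delta$ we also have $L(f^\delta,\Lambda_\pm)<L(f^\delta,\Lambda_0)$, since this holds at $\delta=0$. The function $L(f^\delta,\Lambda)$ is concave in $\log\Lambda$, so its supremum is attained in $[\Lambda_-,\Lambda_+]$. Therefore $\rho\le\rho_0-\sigma\delta<\rho_0$.

For $t\in[0,1]$, the ratio $(\Lambda^t-1)/(\Lambda-1)$ is a chord slope of a concave function. It is continuous and nonincreasing in $\Lambda>1$, which gives the threshold $\Lambda_c$.

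Finally, suppose all $T_a(j)\ge\gamma$. Condition (3) is an equality for $A=\emptyset$ and $A=[g]$. For any other $A$ we have $T_a(A)\le1-\gamma$, so the left side of (3) is at most $\Lambda_0^{-\gamma}$. This is at most $p(A)$ once $\Lambda_0\ge(\min_jp_j)^{-1/\gamma}$. $\square$

**Proof of Theorem 4:**

*The inequalities.* Given a disjoint design, set $f_j=\phi_i$ for $j\in C_i$. A sum of nonnegative terms is at least their maximum, so (2) gives $\rho\le\rho_{\rm dis}$.

Conversely, let $f$ minimize (2), and put $k_j=\log(1/f_j)$. Groups with $k_j=0$ form a region with rate 1. Groups with $k_j=\infty$ lie in no $N_a$, and form a region with no keys and rate 0. Neither region costs anything.

Draw $\xi$ uniformly from $[0,1)$, and round each remaining $k_j$ up to a value $\hat k_j\in\{e^{i+\xi}:i\in\mathbb Z\}$. Groups with the same $\hat k_j$ form a region with rate $2^{-\hat k_j}\le f_j$. Summing a geometric series, a key of group $a$ pays at most $\frac e{e-1}\max_{j\in N_a}\hat k_j$. Rounding is monotone, and it multiplies any fixed number by $e^U$ with $U$ uniform on $[0,1)$. This factor has mean $e-1$. The expected cost is therefore at most $e\rho$, and some $\xi$ achieves this.

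*The instances.* Give group $j$ the *level* $\ell=g+1-j$, and index the groups by level. Set

$$\epsilon=\Big(\sum_{\ell=1}^gc^\ell\Big)^{-1},\qquad p_\ell=\epsilon c^\ell,\qquad q_\ell=\frac{g+1}{g\,\ell(\ell+1)} .$$

A key of level $\ell$ may be queried at any level up to $\ell$. In terms of $j$, these instances have the stated form. The fraction of keys with level at least $y$ is

$$G(y)=\frac{g+1-y}{gy}\le\frac1y .$$

The vector $f_\ell=q_\ell c^{-\ell}$ lies in $F$ and decreases with $\ell$. Since $H(q)=O(1)$, formula (2) gives

$$\rho\le\log c\sum_{y=1}^gG(y)+H(q)\le\log c\cdot\ln g+O(1).\tag{7}$$

Take any disjoint design, possibly with an initial filter of rate $2^{-b_0}$ that costs $b_0\ge0$ bits per key. We show that its cost is at least $(e-o(1))\log c\cdot\ln g$. We may assume $b_0\le e\log c\cdot\ln g$.

If a region has rate $\phi$ and contains level $x$, the false positive requirement gives $2^{-b_0}\phi\,\epsilon c^x\le\epsilon$. Each key stored there therefore costs at least $x\log c-b_0$.

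Start from $y_0=\lceil\ln^2g\rceil$. While $y_i\le g/\ln g$, take the region containing level $y_i$, and let $y_{i+1}-1$ be its highest level. Then $y_{i+1}>y_i$, and the chosen regions are distinct because their highest levels are. Every key of level at least $y_i$ is stored in the $i$-th chosen region. That region contributes at least

$$G(y_i)\big((y_{i+1}-1)\log c-b_0\big)\ge(1-o(1))\log c\cdot\frac{y_{i+1}}{y_i}\ge(e-o(1))\log c\cdot\ln\frac{y_{i+1}}{y_i}.$$

The first inequality uses $G(y_i)\ge(1-1/\ln g)/y_i$ and $y_{i+1}\ge\ln^2g$, so the $o(1)$ is uniform. The second uses $z\ge e\ln z$.

The logarithms telescope to at least $\ln\big(g/(y_0\ln g)\big)=(1-o(1))\ln g$, which proves the claimed cost. Together with (7) and $\rho_{\rm dis}\le e\rho$, this shows that $\rho\to\infty$ and that the ratio tends to $e$, with or without an initial filter. $\square$
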